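\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\rr}{\boldsymbol{r}}
\newcommand{\RR}{\boldsymbol{R}}
\newcommand{\av}{\boldsymbol{a}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\left\|#1\right\|}
\DeclareMathOperator{\sd}{sd}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\risk}{risk}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{How Much Can Monotone Cloud Prices Gain\\ When a Bill Aggregates Independent Jobs?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
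Jain, Mai and Vazirani lower a cloud customer's risk by tying his bill to his revenue. They find the best linear price by non-negative least squares, and they ask for the best monotone price. We study how much a monotone price can gain when the bill depends on the total usage of $m\ge2$ resources by $n$ independent, identically distributed jobs. We assume that the jobs are regular: roughly, none is an extreme outlier, and the fluctuations of different resources do not cancel.

We show that the least squares price, with a suitable free allowance, is then nearly optimal for all moments. For each fixed $\rho>1$, no non-negative monotone price with the same expectation lowers the $L_\rho$ deviation of the profit by more than $O(m\log^2m)$ standard deviations of a \emph{single} job's revenue, however large $n$ is. For every $m\ge2$ and $n$ we also construct regular jobs on which the gain is $\Omega(\min\{m,\sqrt n\})$. The main tool is a Berry--Esseen theorem for bounded random vectors and arbitrary monotone sets, whose dependence on the dimension is optimal up to a squared logarithm.
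\end{abstract}

\section{Introduction}

A small company that rents resources in the cloud has an uncertain income, and its provider is much better placed to carry that uncertainty. Jain, Mai and Vazirani \cite{JMV} proposed that the provider keep the expected bill fixed and charge more for those demands on which the customer earns more. They gave two schemes. The first, based on water-filling, minimizes every moment of the deviation of the profit, but it may charge more for a smaller bundle. The second, based on non-negative least squares, avoids this defect by using a linear price. Its guarantee covers only the variance, and only in comparison with other linear prices.

As they observe, every monotone price avoids the defect, and they close by asking for the monotone price of least variance. On $m$ resources, a linear price has $m+1$ parameters, whereas a monotone price has one for each possible demand. One might therefore expect a large improvement.

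We ask how large the improvement can be for a customer whose bill covers many independent jobs, such as the requests of his own users. With $n$ jobs, his revenue fluctuates on the scale $\sqrt n$. An unrestricted price can sometimes remove all of this fluctuation while a linear price leaves a constant fraction of it. We show that, for regular jobs, monotone prices behave like linear ones. Once the linear price may include a free allowance, their advantage is bounded independently of $n$. We determine its worst case up to a factor $O(\log^2m)$.

\subsection{Related work}

The closest work is \cite{JMV}. Its water-filling price is a relative of Arrow's optimal deductible \cite{Arrow}. Minimizing variance over monotone prices is an isotonic regression problem \cite{BBBB} with side constraints; our concern is the value of the optimum, not its computation. Simple cloud prices are known to do well for welfare and revenue in other models \cite{KKS}. Holmstr\"om and Milgrom \cite{HM} derived linear contracts from aggregation, in a model driven by hidden effort.

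High-dimensional central limit theorems have been studied mostly for convex sets \cite{Bentkus,Raic,Zhilova} and for rectangles \cite{CCK,AL}. Chen, Servedio and Tan \cite{CST} use a coupling to treat unions of orthants. A monotone set need not belong to any of these classes. For isotropic summands of length $\sqrt m$ in $\Real^m$, one can use Zhai's nearly optimal Wasserstein bound \cite{Zhai} together with Markov's inequality. On monotone sets this gives an error of $O((m^{3/2}\log n/\sqrt n)^{2/3})$, which is small only for $n\gg m^3$. We obtain $O(m\log^2m/\sqrt n)$, and show that the order $m/\sqrt n$ is necessary for $n\ge m^2$. We know of no earlier bound of this strength for monotone sets.

Several ideas in the proof come from earlier work. Zhai \cite{Zhai} replaces summands by Gaussians one at a time, pays for each replacement with a small displacement, and uses a lattice to prove tightness. Bonis \cite{Bonis} bounds such displacements by Hermite expansion and hypercontractivity. Fang and Koike \cite{FK} bound them direction by direction for log-concave summands. Pomatto, Strack and Tamuz \cite{PST} show that independent noise can turn a higher mean into stochastic dominance. Our induction on $n$ is of the kind used by Bolthausen \cite{Bolthausen} and Bentkus \cite{Bentkus}.

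\subsection{Our results and techniques}

Our benchmark $p^*$ combines the two schemes of \cite{JMV}. It fits non-negative rates $\av$ by least squares, and charges $\max\{\av\cdot\RR-L,0\}$ for total usage $\RR$, where $L$ is set by water-filling. Let $\sigma$ be the standard deviation of one job's revenue, and let $\risk_\rho$ be the $L_\rho$ norm of the deviation of the profit. For $K$-regular jobs (Definition~\ref{def:regular}) and $1<\rho<\infty$, Theorem~\ref{thm:main} shows that every non-negative monotone price $p$ with the same expectation satisfies
\[
\risk_\rho(p)\ \ge\ \risk_\rho(p^*)-C_\rho K^2m\log^2(3Km)\,\sigma .
\]
The price $p^*$ does not depend on $\rho$. Thus the guarantee for all moments, which \cite{JMV} gave up in passing to linear prices, is restored up to this additive term, and it holds against all monotone prices.

For constant $K$ the bound is nearly tight. For all $m\ge2$ and $n$, Theorem~\ref{thm:example} gives $2$-regular jobs on which a monotone price gains $\Omega(\min\{m,\sqrt n\})\sigma$. If $n=o(m^2)$, it removes all but a vanishing fraction of the risk of the best linear price. In contrast, suppose that $n\gg m^2\log^4m$, that $K$ is constant, and that the linear fit leaves a constant fraction of the variance unexplained. Then a monotone price can remove only a vanishing fraction of the risk of $p^*$ (Corollary~\ref{cor:ratio}). The transition therefore occurs at about $m^2$ jobs.

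The lower bound starts from the optimality conditions of non-negative least squares: the unexplained revenue is non-positively correlated with each resource. If the totals were Gaussian, it would be non-positively correlated with every monotone price, so no such price could hedge it. We transfer this fact to sums of jobs by a limit theorem for monotone sets. That theorem compares roots of probabilities, which keeps it accurate on rare events and lets us avoid any factor of $\log n$. The construction uses a lattice with a short orthogonal basis in which any two comparable points are far apart.

\section{An illustrative example}
\label{sec:example}

Suppose there is one resource and an odd number $n$ of jobs. Each job uses one or two units with equal probability and earns a dollar per unit. Independently, with probability $1/2$ it ends in a sale, which earns one more dollar and uses a further $1/(n+1)$ of a unit. Let $I$ be the number of whole units and $B$ the number of sales. The total usage is $I+B/(n+1)$ and the revenue is $I+B$. The provider wants $3n/2$ dollars in expectation.

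The fractional part of the usage reveals $B$. Water-filling therefore charges $I+B-n/2$ and leaves the customer with no risk. However, this bill can fall by $n-1$ dollars when the usage rises to the next integer. A linear price barely sees the sales, and the best one leaves a standard deviation of $\sqrt n/2+o(1)$.

A monotone price can read $B$ too, but it has little room to respond. If it charges a dollar per whole unit, it can vary by only a dollar between consecutive integers. The price $I+\frac12\sign(B-n/2)$ uses this room and leaves a standard deviation of $\sqrt n/2-1/\sqrt{2\pi}+o(1)$. The gain is about forty cents for the entire bill. We will see that no monotone price gains more than a constant here, and that $m$ resources can offer about $m$ times as much room.

\section{Model and definitions}

A \emph{job} has a demand vector $\rr\in\Real^m_{\ge0}$, drawn from a known distribution with finite support, and earns revenue $v(\rr)$. We write $\sd$ for standard deviation and put $\sigma=\sd(v(\rr))$. A bill covers $n$ independent jobs, with total demand $\RR$ and total revenue $V$. The provider must collect a given amount $Q>0$ in expectation, so the expected profit is $\mu=\E V-Q$. If $\RR$ determines $V$, as it does in all our examples, this is an instance of the model of \cite{JMV}. Our lower bound does not need that assumption.

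\begin{definition}
A price function $p$, defined on the support of $\RR$, is \emph{fair} if $\E p(\RR)=Q$. It is \emph{monotone} if $p(\RR)\le p(\RR')$ whenever $\RR\le\RR'$ in every coordinate. It is \emph{admissible} if it is fair, monotone and non-negative.
\end{definition}

\begin{definition}
For $1<\rho<\infty$, the \emph{$\rho$-risk} of a fair price is $\risk_\rho(p)=\norm{V-p(\RR)-\mu}_\rho$, where $\norm{\xi}_\rho=(\E|\xi|^\rho)^{1/\rho}$.
\end{definition}

\begin{definition}
\label{def:regular}
For $K\ge1$, the jobs are \emph{$K$-regular} if the following hold.
\begin{enumerate}
\item[(R1)] \emph{No outliers:} every linear combination $\xi$ of $r_1,\dots,r_m,v(\rr)$ satisfies $|\xi-\E\xi|\le K\sqrt m\,\sd(\xi)$ with probability one.
\item[(R2)] \emph{No cancellation:} every $\av\ge0$ satisfies $\sum_ia_i\sd(r_i)\le K\sqrt m\,\sd(\av\cdot\rr)$.
\end{enumerate}
\end{definition}

\begin{remark}
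If $\rr$ has a non-singular covariance matrix, the jobs are $K$-regular for some $K$. If each of $r_1,\dots,r_m,v(\rr)$ stays within $c$ standard deviations of its mean, and their correlation matrix has least eigenvalue $\lambda>0$, then Cauchy--Schwarz gives $K=c\sqrt{2/\lambda}$. Condition (R2) cannot be dropped. In Section~\ref{sec:example}, add a second resource $r_2=3-r_1$. Distinct totals become incomparable, so the riskless price becomes monotone, while linear prices gain nothing.
\end{remark}

We write $|x|$ for the Euclidean norm of a vector or tensor, and $x_+=\max\{x,0\}$. Logarithms are natural. The letters $C,c$ denote positive constants that may change from line to line. They depend only on the exponents ($\alpha$, $u_1$, $u_2$ or $\rho$) in the statement being proved.

\section{A limit theorem for monotone sets}
\label{sec:clt}

Throughout this section we fix $\beta\ge3$ and the following data.
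\begin{enumerate}
\item A finitely supported random vector $X\in\Real^d$ with mean zero, identity covariance and $|X|\le\beta$. In particular $d\le\beta^2$.
\item Unit vectors $\theta_1,\dots,\theta_k$ with $k\le\beta^2$. We write $x\preceq x'$ if $\theta_i\cdot x\le\theta_i\cdot x'$ for all $i$.
\item A vector $y$ with $|y|\le\beta$ and $\theta_i\cdot y\ge1$ for all $i$.
\end{enumerate}
A Borel set is \emph{increasing} if it is closed upward under $\preceq$. It is \emph{monotone} if it or its complement is increasing. Let $S_n$ be a sum of $n$ independent copies of $X$, let $G_s\sim N(0,sI_d)$, and let $Z,Z'$ be independent standard Gaussian vectors. The terms of a sum are independent unless a coupling is specified. Put
\[
\delta=\frac{\beta^2\log^2\beta}{\sqrt n}.
\]
Three lemmas prepare for the main theorem of the section.

\begin{lemma}
\label{lem:shift}
For every Borel set $A$ and $\alpha\ge2$, the function $x\mapsto\Pr[G_s+x\in A]^{1/\alpha}$ is $s^{-1/2}$-Lipschitz.
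\end{lemma}

\begin{proof}
The function $g(x)=\Pr[G_s+x\in A]$ is either identically zero or everywhere positive. Its derivative along a unit vector $\theta$ is $\E[1_A(G_s+x)\,\theta\cdot G_s]/s$. By H\"older's inequality, this is at most $g(x)^{1-1/\alpha}\norm{\theta\cdot Z}_\alpha/\sqrt s$ in absolute value. Finally, $\norm{\theta\cdot Z}_\alpha\le\alpha$.
\end{proof}

Let $e_s(x,z)=\exp(x\cdot z/\sqrt s-|x|^2/(2s))$, so that $\E H(x+G_s)=\E[H(\sqrt sZ)e_s(x,Z)]$ for bounded Borel $H$. Let $\nu$ be the law of $X$ minus the law of $Z$, and define
\[
f_s(z)=\int e_s(x,z)\,d\nu(x),\qquad b_s(z)=\int_0^1\!\!\int x\,e_s(\tau x,z)\,d\nu(x)\,d\tau .
\]

\begin{lemma}
\label{lem:swap}
If $\ell\ge2$, $s\ge2\ell\beta^2$ and $\theta$ is a unit vector, then
\[
\norm{f_s(Z)}_\ell\le3\beta^2(\ell/s)^{3/2}\qquad\text{and}\qquad\norm{\theta\cdot b_s(Z)}_\ell\le6\beta\ell/s .
\]
\end{lemma}

\begin{proof}
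We first show that, for $\xi\in\{X,Z\}$ and $j\ge1$,
\begin{equation}
\label{eq:tensor}
\big|\E[(\theta\cdot\xi)\xi^{\otimes j}]\big|^2\le(j+1)!\,\beta^{2j-2},\qquad
\big|\E\xi^{\otimes(j+1)}\big|^2\le(j+1)!\,\beta^{2j}.
\end{equation}
The second bound follows by summing the first over an orthonormal basis. For the first, let $T$ be a unit tensor of order $j$, viewed as a $d^{j-1}\times d$ matrix. Then $|\langle T,X^{\otimes j}\rangle|\le\beta^{j-1}|TX|$ and $\E|TX|^2=1$. Cauchy--Schwarz gives $\E[(\theta\cdot X)\langle T,X^{\otimes j}\rangle]\le\beta^{j-1}$, which settles $\xi=X$. For $\xi=Z$, rotation invariance shows that the left side equals $\E(Z\cdot Z')^{j+1}/d$. This is zero for even $j$. For $j+1=2i$ it equals
\[
(2i-1)!!\,(d+2)(d+4)\cdots(d+2i-2)\le(2i)!\,d^{i-1}\le(j+1)!\,\beta^{j-1}.
\]

Put $t=s/\ell\ge2\beta^2$. We have $\E[e_t(x,Z)e_t(x',Z)]=\exp(x\cdot x'/t)$, and the moments of $\nu$ of order at most two vanish. Expand the exponential; all integrals converge absolutely because $t>1$. By \eqref{eq:tensor}, for $0\le\tau\le1$,
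\begin{align*}
\norm{f_t(Z)}_2^2&=\sum_{j\ge3}\frac1{j!\,t^j}\Big|\int x^{\otimes j}d\nu\Big|^2\le4\sum_{j\ge3}\frac{\beta^{2j-2}}{t^j}\le\frac{8\beta^4}{t^3},\\
\Big\|\int(\theta\cdot x)e_t(\tau x,Z)\,d\nu\Big\|_2^2&=\sum_{j\ge2}\frac{\tau^{2j}}{j!\,t^j}\Big|\int(\theta\cdot x)x^{\otimes j}d\nu\Big|^2\le4\sum_{j\ge2}\frac{(j+1)\beta^{2j-2}}{t^j}\le\frac{32\beta^2}{t^2}.
\end{align*}
The operator $Pg(z)=\E g(\ell^{-1/2}z+(1-1/\ell)^{1/2}Z')$ maps $e_t(x,\cdot)$ to $e_s(x,\cdot)$, so it maps $f_t$ to $f_s$ and $b_t$ to $b_s$. Nelson's hypercontractive inequality \cite{Nelson} gives $\norm{Pg(Z)}_\ell\le\norm{g(Z)}_2$, and both claims follow.
\end{proof}

The next lemma says that a small shift along $y$ makes the Gaussian dominate the sum.

\begin{lemma}
\label{lem:couple}
Let $n\ge1$, $0<\varepsilon\le1$ and $\Delta=C\beta\log(2n)\log(n\beta/\varepsilon)$, where $C$ is a large absolute constant. There is a coupling in which $S_n\preceq G_n+\Delta y$ with probability at least $1-\varepsilon$. There is also one in which $G_n-\Delta y\preceq S_n$ with probability at least $1-\varepsilon$.
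\end{lemma}

\begin{proof}
The second claim is the first applied to $-X$. By Strassen's theorem \cite[Theorem 11]{Strassen}, for the closed preorder $\preceq$ the first coupling exists provided that
\begin{equation}
\label{eq:dom}
\Pr[S_n\in A]\le\Pr[G_n+\Delta y\in A]+\varepsilon\quad\text{for every increasing }A.
\end{equation}
Set $\ell=2\log((n+2)k/\varepsilon)$, $s_0=50\ell\beta^2$ and $\kappa_s=50\ell\beta/s$. Write $\Theta x=(\theta_i\cdot x)_{i\le k}$. Let $\mathcal F$ consist of the functions $F(x)=F_0(\Theta x)$, where $F_0:\Real^k\to[0,1]$ is smooth with all first partial derivatives in $[0,1]$. This class is closed under translation, and $\nabla F=\sum_iF_i\theta_i$ with $0\le F_i\le1$.

\emph{One summand.} We claim that for $F\in\mathcal F$ and $s\ge s_0$,
\begin{equation}
\label{eq:step}
\E F(X+G_s)\le\E F(G_{s+1}+\kappa_sy)+ke^{-\ell/2}.
\end{equation}
Integrating $\nabla F$ along segments, and using $\theta_i\cdot y\ge1$ in the second line, we get
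\begin{align*}
\E F(X+G_s)-\E F(G_{s+1})&=\sum_i\E\big[F_i(\sqrt sZ)\,\theta_i\cdot b_s(Z)\big],\\
\E F(G_{s+1}+\kappa_sy)-\E F(G_{s+1})&\ge\sum_i\E\big[F_i(\sqrt sZ)\,\kappa_s\Lambda(Z)\big],
\end{align*}
where $\Lambda(z)=\int_0^1\E\,e_s(Z'+\tau\kappa_sy,z)\,d\tau$. Since $\kappa_s|y|\le1$ and $d+1\le s$, Jensen's inequality gives
\[
\Lambda(z)\ge\exp\Big(\frac{\kappa_s\,y\cdot z}{2\sqrt s}-\frac12\Big).
\]
Hence $\Pr[\Lambda(Z)<1/e]\le e^{-s/2}\le e^{-\ell}$. By Lemma~\ref{lem:swap} and Markov's inequality, $\Pr[\theta_i\cdot b_s(Z)>\kappa_s/e]\le(6e/50)^\ell\le e^{-\ell}$. Outside these two events, $\theta_i\cdot b_s(Z)\le\kappa_s\Lambda(Z)$. Therefore
\[
\E\big(\theta_i\cdot b_s(Z)-\kappa_s\Lambda(Z)\big)_+\le\norm{\theta_i\cdot b_s(Z)}_2(2e^{-\ell})^{1/2}\le e^{-\ell/2},
\]
and summing over $i$ proves \eqref{eq:step}.

\emph{All summands.} Given an increasing $A$, let $A_0=\Theta A+\Real^k_{\ge0}$. This set is closed upward in $\Real^k$, so it is Lebesgue measurable. Let $F_0(z)=\Pr[z+\zeta\in A_0]$, where the coordinates of $\zeta$ are independent, with a smooth density that is supported in $[0,2]$ and bounded by $1$. The resulting $F$ lies in $\mathcal F$ and satisfies $1_A(x)\le F(x)\le1_A(x+2y)$.

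Let $\lambda=10\ell\beta$. Each of the relations $-\lambda y\preceq G_{s_0}$ and $G_{s_0}\preceq\lambda y$ fails with probability at most $ke^{-\ell}$. Let $\kappa=\sum_{j=0}^{n-1}\kappa_{s_0+j}\le50\ell\beta(1+\log n)$. Applying \eqref{eq:step} to translates of $F$, once for each summand, gives
\begin{align*}
\Pr[S_n\in A]&\le\E F(S_n+G_{s_0}+\lambda y)+ke^{-\ell}\\
&\le\E F(G_{n+s_0}+(\lambda+\kappa)y)+(n+1)ke^{-\ell/2}\\
&\le\Pr[G_n+(2\lambda+\kappa+2)y\in A]+(n+2)ke^{-\ell/2}.
\end{align*}
The last term equals $\varepsilon$, and $2\lambda+\kappa+2\le\Delta$. This proves \eqref{eq:dom}.
\end{proof}

\begin{theorem}
\label{thm:clt}
In the setting of this section, for every $\alpha\ge2$, every $n\ge1$ and every monotone set $A$,
\[
\Big|\Pr[S_n\in A]^{1/\alpha}-\Pr[G_n\in A]^{1/\alpha}\Big|\le C_\alpha\frac{\beta^2\log^2\beta}{\sqrt n}.
\]
In particular, $|\Pr[S_n\in A]-\Pr[G_n\in A]|\le C\delta$.
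\end{theorem}

\begin{proof}
Let $D_n$ be the supremum of the left side over monotone sets. Lemma~\ref{lem:couple} with $\varepsilon=n^{-\alpha}$, followed by Lemma~\ref{lem:shift}, gives
\begin{equation}
\label{eq:base}
D_n\le\varepsilon^{1/\alpha}+\Delta\beta/\sqrt n\le C\beta^2\log^2(n\beta)/\sqrt n.
\end{equation}
To remove $n$ from the logarithm, we apply the coupling to only $N$ of the summands and treat the others by induction. The integer $N\ge2\alpha\beta^2$ will be chosen at the end, and no constant depends on it before then. Let $n>4N$, let $D'=\max\{D_j:n/3\le j<n\}$, and let $A$ be monotone.

\emph{The first $N$ summands.} The function $H(x)=\Pr[S_{n-N}+x\in A]^{1/\alpha}$ is increasing or decreasing under $\preceq$, and $\norm{H(S_N)}_\alpha=\Pr[S_n\in A]^{1/\alpha}$. By Lemma~\ref{lem:shift},
\[
|H(x)-H(x')|\le2D'+2|x-x'|/\sqrt n.
\]
Apply Lemma~\ref{lem:couple} to $N$ summands with $\varepsilon=N^{-2\alpha}$, and let $\Delta\ge\beta$ now denote the resulting shift. For suitable $z^+,z^-\in\{\Delta y,-\Delta y\}$, one coupling has $H(S_N)\le H(G_N+z^+)$ and the other has $H(S_N)\ge H(G_N+z^-)$, each outside an event of probability at most $\varepsilon$. On that event we use the last display. Since $|S_N-G_N-z^\pm|$ has $L_{2\alpha}$ norm at most $CN\beta+\Delta\beta$, the inequalities of Minkowski and H\"older give
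\begin{equation}
\label{eq:first}
\norm{H(G_N+z^-)}_\alpha-E_1\le\Pr[S_n\in A]^{1/\alpha}\le\norm{H(G_N+z^+)}_\alpha+E_1,\qquad E_1=\frac{2D'}{N^2}+\frac{C\Delta\beta}{\sqrt n}.
\end{equation}

\emph{The remaining summands.} Let $\alpha'=\alpha/(\alpha-1)$. For $s\ge N$, the density of $G_s$ is at most $(1+1/s)^{d/2}\le2$ times that of $G_{s+1}$. So for bounded Borel $h$, Lemma~\ref{lem:swap} gives
\begin{equation}
\label{eq:swap}
|\E h(X+G_s)-\E h(G_{s+1})|=\big|\E[h(\sqrt sZ)f_s(Z)]\big|\le C\beta^2s^{-3/2}\norm{h(G_{s+1})}_{\alpha'}.
\end{equation}
Fix $z\in\{z^+,z^-\}$ and let $B=A-z$. For integers $N\le s\le n$, put $\pi_s=\Pr[S_{n-s}+G_s\in B]$, and let $\bar\pi=\max_s\pi_s$. For $s<n$, let $j=n-s-1$ and $h(x)=\Pr[S_j+x\in B]$. Then $\pi_s-\pi_{s+1}=\E h(X+G_s)-\E h(G_{s+1})$.

If $s\ge n/2$, then \eqref{eq:swap} and $0\le h\le1$ give $|\pi_s-\pi_{s+1}|\le C\beta^2n^{-3/2}\bar\pi^{1/\alpha'}$.

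If $s<n/2$, then $j\ge n/3$. Write $h=g+(h-g)$ with $g(x)=\Pr[G_j+x\in B]$. The contribution of $g$ is $\Pr[X+G_{n-1}\in B]-\Pr[G_n\in B]$, which \eqref{eq:swap} bounds by $C\beta^2n^{-3/2}\pi_n^{1/\alpha'}$. For the other part, $|h^{1/\alpha}-g^{1/\alpha}|\le D'$ implies $|h-g|\le\alpha D'(h+g)^{1/\alpha'}$. Hence
\[
\norm{(h-g)(G_{s+1})}_{\alpha'}\le\alpha D'(\pi_{s+1}+\pi_n)^{1/\alpha'},
\]
and \eqref{eq:swap} bounds its contribution by $C\beta^2s^{-3/2}D'\bar\pi^{1/\alpha'}$.

Summing over $s$, we obtain
\[
\sum_{s=N}^{n-1}|\pi_s-\pi_{s+1}|\le E_2\,\bar\pi^{1/\alpha'},\qquad E_2=C\beta^2\Big(\frac{D'}{\sqrt N}+\frac1{\sqrt n}\Big).
\]
If $\bar\pi>0$, then $0\le\bar\pi^{1/\alpha}-\pi_s^{1/\alpha}\le(\bar\pi-\pi_s)/\bar\pi^{1/\alpha'}\le E_2$ for every $s$. Thus $|\pi_N^{1/\alpha}-\pi_n^{1/\alpha}|\le E_2$, which also holds if $\bar\pi=0$.

\emph{The induction.} We have $\pi_N^{1/\alpha}=\norm{H(G_N+z)}_\alpha$. By Lemma~\ref{lem:shift}, $\pi_n^{1/\alpha}$ is within $\Delta\beta/\sqrt n$ of $\Pr[G_n\in A]^{1/\alpha}$. Together with \eqref{eq:first}, this gives
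\[
D_n\le\frac{C_1\beta^2}{\sqrt N}D'+\frac{C\Delta\beta}{\sqrt n},
\]
where $C_1\ge\alpha$ depends only on $\alpha$. Choose $N=\lceil16C_1^2\beta^4\rceil$. Then $\Delta\le C\beta\log^2\beta$, and so
\[
\sqrt nD_n\le\tfrac12\max_{j<n}\sqrt jD_j+C\beta^2\log^2\beta\qquad(n>4N).
\]
For $n\le4N$, \eqref{eq:base} gives $\sqrt nD_n\le C\beta^2\log^2\beta$. The theorem follows by induction on $n$.
\end{proof}

We will use the theorem through a covariance inequality. The passage from events to functions is the one used for Davydov's inequality \cite{Davydov}.

\begin{corollary}
\label{cor:cov}
Suppose in addition that $\theta_1\cdot\theta_i\ge0$ for all $i$. Let $\xi$ be a non-decreasing function of $\theta_1\cdot S_n$, and let $\zeta$ be a function of $S_n$ that is non-decreasing under $\preceq$ on the support of $S_n$. If $u_1,u_2\in(1,\infty)$ and $1/u_1+1/u_2<1$, then
\[
\Cov(\xi,\zeta)\ge-C\delta\norm{\xi}_{u_1}\norm{\zeta}_{u_2}.
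\]
\end{corollary}

\begin{proof}
Choose $\alpha\ge2$ and $\gamma_i>1/u_i$ with $\gamma_1+\gamma_2=1-1/\alpha$. Fix real $s,t$. We can write $\{\xi>s\}=\{S_n\in A_1\}$ and $\{\zeta>t\}=\{S_n\in A_2\}$, where $A_1,A_2$ are increasing and membership in $A_1$ depends only on $\theta_1\cdot x$. Let $P_1,P_2,P_{12}$ be the probabilities of these two events and of their intersection.

Since $0\preceq\theta_1$, the conditional probability of $G_n\in A_2$ is non-decreasing in $\theta_1\cdot G_n$. Two non-decreasing functions of one random variable are non-negatively correlated, so
\[
\Pr[G_n\in A_1\cap A_2]\ge\Pr[G_n\in A_1]\Pr[G_n\in A_2].
\]
Three applications of Theorem~\ref{thm:clt} give $P_{12}^{1/\alpha}\ge(P_1P_2)^{1/\alpha}-C\delta$. Hence $P_1P_2-P_{12}\le C\delta(P_1P_2)^{1-1/\alpha}$. Complementing both events preserves their covariance, so the same argument gives this bound with $(1-P_1)(1-P_2)$ on the right. Therefore
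\[
P_1P_2-P_{12}\le C\delta\min\{P_1,1-P_1,P_2,1-P_2\}^{1-1/\alpha}\le C\delta\Pr[|\xi|\ge|s|]^{\gamma_1}\Pr[|\zeta|\ge|t|]^{\gamma_2}.
\]
By Hoeffding's covariance identity, the integral of the left side over $(s,t)\in\Real^2$ is $-\Cov(\xi,\zeta)$. By Markov's inequality and $\gamma_iu_i>1$, the integral of the right side is at most $C\delta\norm\xi_{u_1}\norm\zeta_{u_2}$.
\end{proof}

\section{A lower bound for monotone prices}

We compare admissible prices with the price $p^*$ defined in Figure~\ref{fig:alg}. The level $L$ exists because $\E(\av\cdot\RR-L)_+$ decreases continuously from $\infty$ to $0$. The price $p^*$ is clearly admissible.

\begin{figure}[ht]
\centering
\fbox{\begin{minipage}{0.92\textwidth}
$p^*=\textsc{AllowancePricing}$

\textbf{Input:} The distribution of a job, its revenue function $v$, the number of jobs $n$, and $Q>0$.

\textbf{Output:} An admissible price function.
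\begin{enumerate}
\item By non-negative least squares, find $\av\ge0$ minimizing $\Var(v(\rr)-\av\cdot\rr)$.
\item Let $L\in\Real$ satisfy $\E(\av\cdot\RR-L)_+=Q$.
\item Return $p^*(\RR)=(\av\cdot\RR-L)_+$.
\end{enumerate}
\end{minipage}}
\caption{Least squares followed by water-filling.}
\label{fig:alg}
\end{figure}

\begin{remark}
If $L\le0$, then $p^*$ is linear with non-negative coefficients, and it solves the linear pricing problem of \cite{JMV}. If $L>0$, the first $L$ dollars of usage are free. This allowance is needed. Let $r$ be a fair bit, $v=3r$ and $Q=n$. A fair linear price with a non-negative constant term has slope at most $2$, so its $2$-risk is at least $\sqrt n/2$. The $2$-risk of $p^*$ tends to zero.
\end{remark}

Let $w$ be the residual $v(\rr)-\av\cdot\rr$ minus its mean. Let $W$ be the sum of $w$ over the $n$ jobs, and let $Y=\av\cdot\RR$. The optimality conditions of Step~1 are
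\begin{equation}
\label{eq:kkt}
\Cov(w,r_i)\le0\ \text{ for all }i,\qquad\Cov(w,\av\cdot\rr)=0.
\end{equation}
In this section the jobs are $K$-regular, $\beta=3K\sqrt m$, and $\delta=\beta^2\log^2\beta/\sqrt n$. We abbreviate $p(\RR)$ to $p$. The following lemma says that no monotone price hedges $W$ much better than $p^*$ does.

\begin{lemma}
\label{lem:hedge}
Let $\psi$ be non-decreasing, let $p$ be admissible, and let $u_1,u_2$ be as in Corollary~\ref{cor:cov}. Then
\begin{align*}
\Cov(\psi(W),p)&\le C\delta\norm{\psi(W)}_{u_1}\norm{p-Q}_{u_2},\\
\Cov(\psi(W),p^*)&\ge-C\delta\norm{\psi(W)}_{u_1}\norm{p^*-Q}_{u_2}.
\end{align*}
\end{lemma}

\begin{proof}
We may assume $w\ne0$, and we ignore resources of zero variance. Let the coordinates of $X$ be an orthonormal basis, in $L_2$, of the span of the centered variables $r_1,\dots,r_m,v(\rr)$. By (R1), $|X|\le K\sqrt m$. Define unit vectors by
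\[
-w=\sd(w)\,\theta_0\cdot X,\qquad r_i-\E r_i=\sd(r_i)\,\theta_i\cdot X.
\]
There are at most $m+1\le\beta^2$ of them, and $\theta_0\cdot\theta_i\ge0$ by \eqref{eq:kkt}.

Let $y_0$ be the point of least norm in the convex hull of the $\theta_i$ with $i\ge1$. Then $\theta_i\cdot y_0\ge|y_0|^2$ for $i\ge1$, and $\theta_0\cdot y_0\ge0$. Condition (R2) says that $|y_0|\ge1/(K\sqrt m)$. So $y=\theta_0+y_0/|y_0|^2$ satisfies $|y|\le\beta$ and $\theta_i\cdot y\ge1$ for all $i\ge0$. We are now in the setting of Corollary~\ref{cor:cov}, with $\theta_0$ as the distinguished direction. Taking $\xi=-\psi(W)$ and $\zeta=p-Q$ gives the first claim.

For the second claim we may assume that $\av\cdot\rr$ is not constant. Let $\theta$ be the unit vector with $\E[\av\cdot\rr]-\av\cdot\rr=\sd(\av\cdot\rr)\,\theta\cdot X$. By \eqref{eq:kkt}, $\theta_0\cdot\theta=0$. Apply the corollary to the order defined by $\theta_0$ and $\theta$ alone, with $y=\theta_0+\theta$, $\xi=-\psi(W)$ and $\zeta=Q-p^*$.
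\end{proof}

\begin{theorem}
\label{thm:main}
For every $1<\rho<\infty$ there is a constant $C_\rho$ with the following property. For $K$-regular jobs on $m$ resources, every $n\ge1$, every $Q>0$ and every admissible price $p$,
\[
\risk_\rho(p)\ge\risk_\rho(p^*)-C_\rho K^2m\log^2(3Km)\,\sigma.
\]
\end{theorem}

\begin{proof}
Put $\bar\sigma=\sd(V)=\sigma\sqrt n$. The deviations of the profit under $p^*$ and $p$ are
\[
h^*=W+\min\{Y,L\}-\E\min\{Y,L\},\qquad h=h^*+p^*-p.
\]
Let $M=\norm{h^*}_\rho$. It suffices to show that $M-\norm h_\rho\le C\delta\bar\sigma$.

By (R1) and Rosenthal's inequality \cite{Rosenthal}, each $\xi\in\{V,W,Y\}$ satisfies
\[
\norm{\xi-\E\xi}_u\le C_u(1+\beta/\sqrt n)\sd(\xi)\qquad(1\le u<\infty).
\]
Also $\sd(W)^2+\sd(Y)^2=\bar\sigma^2$ by \eqref{eq:kkt}. Since $\min\{Y,L\}$ is a $1$-Lipschitz function of $Y$, we get $M\le\norm W_\rho+2\norm{Y-\E Y}_\rho\le C\sigma(\sqrt n+\beta)$. This settles the case $n<\beta^2$, so assume $n\ge\beta^2$. We may also assume $\norm h_\rho\le M$. As $p-Q=V-\E V-h$, and likewise for $p^*$,
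\begin{equation}
\label{eq:prho}
\norm{p-Q}_\rho+\norm{p^*-Q}_\rho\le C\bar\sigma.
\end{equation}
Let $\eta=1/(2\rho)$, define $u_2\in(1,\rho)$ by $1/u_2=1-\eta+\eta/\rho$, and fix $u_1$ with $1/u_1+1/u_2<1$.

\emph{Reduction to a covariance.} Let $\varphi(x)=\sign(x)|x|^{\rho-1}$ and $\lambda=L-\E\min\{Y,L\}\ge0$. By H\"older's inequality,
\[
M^{\rho-1}\norm h_\rho\ge\E[\varphi(h^*)h]=M^\rho-\E[\varphi(h^*)(p-p^*)].
\]
If $Y\ge L$, then $h^*=W+\lambda$. If $Y<L$, then $h^*\le W+\lambda$ and $p-p^*=p\ge0$. In both cases $\varphi(h^*)(p-p^*)\le\varphi(W+\lambda)(p-p^*)$. Since $p-p^*$ has mean zero, Lemma~\ref{lem:hedge} gives
\begin{equation}
\label{eq:key}
M^{\rho-1}\big(M-\norm h_\rho\big)\le C\delta\norm{\varphi(W+\lambda)}_{u_1}\big(\norm{p-Q}_{u_2}+\norm{p^*-Q}_{u_2}\big).
\end{equation}
We bound the two factors on the right in terms of $\pi=\Pr[Y\ge L]$, which is positive because $Q>0$.

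\emph{The first factor.} Since $\min\{Y,L\}=Y-p^*$ and $\Cov(W,Y)=0$, we have $\Var W=\E[Wh^*]+\Cov(W,p^*)$. H\"older's inequality bounds the first term by $C\sd(W)M$. The first part of Lemma~\ref{lem:hedge} and \eqref{eq:prho} bound the second by $C\delta\sd(W)\bar\sigma$. Thus
\begin{equation}
\label{eq:W}
\sd(W)\le C(M+\delta\bar\sigma).
\end{equation}
If $M\le\delta\bar\sigma$ there is nothing to prove, so assume $M>\delta\bar\sigma$. Then $\sd(W)\le CM$. Moreover $\lambda\pi^{1/\rho}\le\norm{h^*-W}_\rho\le CM$. It follows that
\begin{equation}
\label{eq:factor1}
\norm{\varphi(W+\lambda)}_{u_1}\le C(\sd(W)+\lambda)^{\rho-1}\le CM^{\rho-1}\pi^{-(1-1/\rho)}.
\end{equation}

\emph{The second factor.} We claim that
\begin{equation}
\label{eq:factor2}
\norm{p-Q}_{u_2}+\norm{p^*-Q}_{u_2}\le C\bar\sigma\pi^{1-1/\rho}.
\end{equation}
For $\pi\ge1/2$ this follows from \eqref{eq:prho}. For $\pi<1/2$, Chebyshev's inequality gives $L\ge\E Y-2\bar\sigma$, and so
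\[
Q\le\E\big[(|Y-\E Y|+2\bar\sigma)1_{Y\ge L}\big]\le C\bar\sigma\pi^{1-\eta}.
\]
Since $p\ge0$, we have $\norm{p-Q}_1\le2Q$. Interpolating with \eqref{eq:prho},
\[
\norm{p-Q}_{u_2}\le\norm{p-Q}_1^{1-\eta}\norm{p-Q}_\rho^\eta\le C\bar\sigma\pi^{(1-\eta)^2}\le C\bar\sigma\pi^{1-1/\rho}.
\]
The same holds for $p^*$, which proves \eqref{eq:factor2}.

Substituting \eqref{eq:factor1} and \eqref{eq:factor2} into \eqref{eq:key}, the powers of $\pi$ cancel, and we obtain $M-\norm h_\rho\le C\delta\bar\sigma$.
\end{proof}

\begin{corollary}
\label{cor:ratio}
Under the hypotheses of Theorem~\ref{thm:main}, if $\sd(w)>0$ then
\[
\risk_\rho(p)\ge\Big(1-C_\rho\frac{\sigma}{\sd(w)}\cdot\frac{K^2m\log^2(3Km)}{\sqrt n}\Big)\risk_\rho(p^*).
\]
\end{corollary}

\begin{proof}
For large $C_\rho$, the claim is trivial unless $\delta\bar\sigma/\sd(W)$ is below a small constant. In that case $n\ge\beta^2$, and \eqref{eq:W} gives $\risk_\rho(p^*)\ge c\,\sd(W)$. Now apply the theorem.
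\end{proof}

Whatever revenue function the customer reports, \textsc{AllowancePricing} returns an admissible price. Hence the scheme is approximately incentive compatible, even if the provider does not know which moment the customer cares about.

\begin{corollary}
If the true jobs are $K$-regular, then misreporting $v$ to \textsc{AllowancePricing} lowers the customer's $\rho$-risk by at most $C_\rho K^2m\log^2(3Km)\,\sigma$.
\end{corollary}

\section{A nearly matching construction}

In Section~\ref{sec:example}, the room available to a monotone price was the gap between consecutive integers. To obtain room of order $m$, we rotate $\mathbb Z^m$ so that none of its short non-zero vectors lies in the non-negative orthant. Here $\norm z_1=\sum_i|z_i|$ for a vector $z$.

\begin{lemma}
\label{lem:lattice}
For every $m\ge2$ there is an orthogonal $m\times m$ matrix $U$, with entries at most $2/\sqrt m$ in absolute value, such that every non-zero $z\in\mathbb Z^m$ with $Uz\ge0$ has $\norm{Uz}_1>m/2000$.
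\end{lemma}

\begin{proof}
The orthogonal matrix of the discrete cosine transform has entries at most $\sqrt{2/m}$ in absolute value. For fixed $z\ne0$, the orthogonal matrices that send $z$ to a vector with a zero coordinate have Haar measure zero. So there is an orthogonal $U_0$, with entries at most $2/\sqrt m$ in absolute value, such that $U_0z$ has no zero coordinate for any non-zero $z\in\mathbb Z^m$.

The number of integer vectors with $\norm z_1\le m/100$ is at most
\[
100^{m/100}\sum_{z\in\mathbb Z^m}100^{-\norm z_1}=\Big(100^{1/100}\cdot\frac{101}{99}\Big)^m<1.1^m.
\]
Call $z\in\mathbb Z^m$ \emph{short} if $\norm{U_0z}_1\le m/2000$. Label a short $z$ by rounding each coordinate of $20U_0z$ toward zero. By the count above, there are fewer than $1.1^m$ labels. If $z$ and $z'$ share a label, each coordinate of $U_0(z-z')$ is at most $1/10$ in absolute value. Since $z-z'$ is integral, $\norm{z-z'}_1\le|z-z'|^2\le m/100$. So each label is used fewer than $1.1^m$ times.

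There are thus fewer than $1.21^m<2^m$ short vectors. Choose a sign pattern that is not the pattern of $U_0z$ for any non-zero short $z$. Multiplying the rows of $U_0$ by these signs gives $U$.
\end{proof}

\begin{theorem}
\label{thm:example}
For every $m\ge2$ and $n\ge1$ there are $2$-regular jobs with $\sigma=\sqrt5/2$, and a value of $Q$, such that $\RR$ determines $V$ and the following hold.
\begin{enumerate}
\item The price $p^*$ is linear, and it minimizes every $\rho$-risk among fair linear prices.
\item A single admissible price $p$ satisfies, for every $1<\rho<\infty$,
\[
\risk_\rho(p)\le\risk_\rho(p^*)-c_\rho\min\{m,\sqrt n\}\qquad\text{and}\qquad\risk_\rho(p)\le C_\rho e^{-c_\rho m^2/n}\risk_\rho(p^*).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{The jobs.} Let $e_1,\dots,e_m$ be the standard basis, and let $x$ be uniform on the $2m$ vectors $\pm\sqrt m\,Ue_j$. Then $x$ has identity covariance, length $\sqrt m$, and coordinates in $[-2,2]$. Independently, let $b$ be a fair bit. If $b=0$, let $t=0$. If $b=1$, let $t\in\{\sqrt2,-1\}$ have conditional mean zero. With $\one$ denoting the all-ones vector, set
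\[
\rr=3\cdot\one+x+\eta t(e_1-e_2),\qquad v=\frac{\one\cdot\rr}{\sqrt m}+b.
\]
Let $S,T,B$ be the sums of $x,t,b$ over the $n$ jobs. Choose $0<\eta\le1/2$ so that $3n\eta$ is smaller than every non-zero difference between corresponding coordinates of two possible values of $S$. Note that $\rr\ge0$. Put $Y=\one\cdot\RR/\sqrt m$ and $Q=\E Y$. Then $V=Y+B$, $Y\ge n\sqrt m$ and $\sigma^2=1+1/4$.

Consider two outcomes with $\RR\le\RR'$. We claim that
\begin{equation}
\label{eq:gap}
(\RR,B)=(\RR',B')\qquad\text{or}\qquad Y'-Y>m/2000.
\end{equation}
Since $|T'-T|<3n$, the choice of $\eta$ gives $S\le S'$. If $S\ne S'$, then $S'-S=\sqrt m\,Uz$ for a non-zero integer vector $z$, and $Y'-Y=\norm{Uz}_1>m/2000$ by Lemma~\ref{lem:lattice}. If $S=S'$, then $(T'-T)(e_1-e_2)\ge0$, so $T=T'$. As $\sqrt2$ is irrational, $T$ determines the number of jobs with $t\ne0$, which is $B$. This proves \eqref{eq:gap}. In particular $\RR$ determines $V$. Taking $n$ equal jobs shows that $v$ is a function of $\rr$.

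The variables $x_1,\dots,x_m,t,b$ are uncorrelated, and $\Var t=1/\sqrt2$. After standardization they form a vector of squared length at most $m+2\sqrt2+1\le4m$. This gives (R1) with $K=2$. Condition (R2) holds because $\sd(r_i)\le2$ and $\sd(\av\cdot\rr)\ge|\av|$.

\emph{Linear prices.} The bit $b$ is uncorrelated with $\rr$, whose covariance matrix is non-singular. So \textsc{AllowancePricing} finds $\av=\one/\sqrt m$ and $L=0$. Thus $p^*=Y$, and the deviation of the profit is $W=B-n/2$. Since $\E[\RR\mid B]$ is constant, the deviation under any fair linear price has conditional mean $W$ given $B$. Jensen's inequality gives the first claim.

\emph{A monotone price.} Let $\omega=m/4000$ and
\[
p=Y+\max\{-\omega,\min\{W,\omega\}\}.
\]
This price is monotone by \eqref{eq:gap}. It is fair because $W$ is symmetric, and non-negative because $|W|\le Y$. The deviation of the profit has absolute value $\xi=(|W|-\omega)_+$.

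The Paley--Zygmund inequality gives $\Pr[|W|\ge\sqrt n/4]\ge3/16$. Hoeffding's inequality gives $\Pr[|W|>s]\le2e^{-2s^2/n}$. Hence $c\sqrt n\le\norm W_\rho\le C\sqrt n$, and
\[
\rho\norm W_\rho^{\rho-1}\big(\norm W_\rho-\norm\xi_\rho\big)\ge\E\big[|W|^\rho-\xi^\rho\big]\ge\E\big[|W|^{\rho-1}\min\{|W|,\omega\}\big]\ge c\,n^{(\rho-1)/2}\min\{m,\sqrt n\}.
\]
This is the additive bound. The multiplicative bound follows by integrating $\Pr[\xi>s]\le2e^{-2\omega^2/n}e^{-2s^2/n}$ against $\rho s^{\rho-1}\,ds$.
\end{proof}

The same lattice shows that Theorem~\ref{thm:clt} is tight up to the factor $\log^2\beta$. For $m\ge9$, the vector $x$ above fits Section~\ref{sec:clt} with $\theta_i=e_i$, $y=\one$ and $\beta=\sqrt m$.

\begin{corollary}
For $X=x$ and every $n\ge1$, some coordinatewise increasing set $A\subseteq\Real^m$ satisfies
\[
|\Pr[S_n\in A]-\Pr[G_n\in A]|\ge c\min\{1,m/\sqrt n\}.
\]
\end{corollary}

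\begin{proof}
The variable $\one\cdot S_n/\sqrt m$ has variance $n$. By Chebyshev's inequality and averaging, it lies in some interval of length $m/2000$ with probability at least $c\min\{1,m/\sqrt n\}$. By Lemma~\ref{lem:lattice}, the corresponding values of $S_n$ form an antichain $J$. The sets $A=J+\Real^m_{\ge0}$ and $A\setminus J$ are both increasing and have the same Gaussian measure. Their probabilities under $S_n$ differ by $\Pr[S_n\in J]$, so one of them has error at least half of this.
\end{proof}

\section{Discussion}

For a bill that covers many regular independent jobs, an exact algorithm for the monotone pricing problem of \cite{JMV} can improve little on the combination of their two schemes. For constant $K$, fixed $\rho$ and $n\ge m^2$, the largest possible gain lies between the orders $m\sigma$ and $m\log^2m\cdot\sigma$. We have not closed this gap, and we have not shown that the dependence on $K$ is optimal. Our constants depend on $\rho$, so the results do not cover the minimum profit.

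The construction hides the sales in very small differences of usage, whose size depends on $n$. It would be interesting to know whether about $m^2$ jobs are still needed when each job rents zero or one unit of every resource. Another natural question is how the gain grows when jobs are correlated, for instance through a common surge in demand.

\end{document}
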